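# The Optimal Distance Factor for the Distance-Constrained Matroid Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the distance-constrained matroid median problem, we open an independent set of facilities in a metric space and minimize the opening and connection costs, subject to serving every client within a common threshold $L$. Kamiyama gave an $(11,16)$-bicriteria approximation algorithm, where the first factor applies to the threshold and the second to the cost. Bajpai and Chekuri improved this to $(9,8)$ and asked whether $(3,O(1))$ is possible. We answer this question with a deterministic polynomial-time $(3,3+\varepsilon)$-bicriteria approximation algorithm, for every fixed $\varepsilon>0$. The first factor is optimal unless P = NP. When each client has its own threshold, we obtain $(3+\delta,\,3+6/\delta+\varepsilon)$ for all fixed $\delta,\varepsilon>0$.

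## 1 Introduction

A metric clustering can be judged by its longest connection or by the total length of its connections. With $k$ facilities, these objectives give the $k$-center problem and the $k$-median problem. The former has 2-approximation algorithms [11, 12]. The latter has a long series of constant-factor algorithms (see, e.g., [13, 14]), and a recent preprint reaches the ratio $1+2/e+\varepsilon$ [18].

Both problems have also been studied when the open facilities must be independent in a matroid. Chen, Li, Liang, and Wang [6] gave a 3-approximation algorithm for the matroid center problem. For the matroid median problem, the ratio 16 of Krishnaswamy, Kumar, Nagarajan, Sabharwal, and Saha [16] was lowered to 8 by Swamy [22] and to 7.081 by Krishnaswamy, Li, and Sandeep [17].

Alamdari and Shmoys [1] combined the two objectives by imposing a distance threshold on the $k$-median problem, and obtained a $(4,8)$-bicriteria approximation. (We always write the distance factor first; see Section 2.) Later guarantees for their problem include $(3,7.081+\varepsilon)$ by Vakilian and Yalçıner [25] and $(7,3+\varepsilon)$ by Chi, Guo, and Jia [7]. If facilities have opening costs but are otherwise unconstrained, then $(3,1.725)$ is possible, as shown by Dabas, Khuller, and Maiti [9].

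Kamiyama [15] introduced the matroid version and proved the guarantee $(11,16)$. Bajpai and Chekuri [3] obtained $(9,8)$ and $(5+8\varepsilon,4+2/\varepsilon)$. For client-dependent thresholds, they obtained $(21,12)$ and $(36,8)$. To our knowledge, these are the best published bounds. Bajpai and Chekuri conjectured that $(3,O(1))$ is achievable, and pointed out that this is open even for a common threshold and a partition matroid.

We settle the case of a common threshold, for every matroid, with a $(3,3+\varepsilon)$-bicriteria approximation algorithm (Theorem 1). No smaller distance factor is possible unless P = NP. The cost factor is below the ratio of [17], which does not deal with a distance constraint. For client-dependent thresholds, the same algorithm with other parameters achieves $(3+\delta,3+6/\delta+\varepsilon)$ (Theorem 2). For example, $\delta=2$ gives $(5,6+\varepsilon)$.

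## 2 Preliminaries

### 2.1 Notation and basics of matroids

We write $\mathbb{R}_+$ and $\mathbb{Q}_+$ for the non-negative reals and rationals, and set $[a]_+:=\max\{a,0\}$. For a vector $y$ and a set $Y$ of its indices, let $y(Y):=\sum_{v\in Y}y(v)$. The length of an interval $J$ is $|J|$. The interval $[a,b)$ is empty if $a\ge b$.

Let $\mathbf{M}=(F,\mathscr{I})$ be a matroid with rank function $\mathrm{rk}$. The *closure* of $Y\subseteq F$ is
$$\mathrm{cl}(Y):=\{v\in F\mid \mathrm{rk}(Y\cup\{v\})=\mathrm{rk}(Y)\}.$$
The closure operator is monotone and idempotent, and it preserves rank. Let $\mathbf{P_M}$ be the set of $y\in\mathbb{R}_+^F$ with $y(Y)\le\mathrm{rk}(Y)$ for all $Y\subseteq F$. A *circuit* is a minimal dependent set.

**Lemma 1 (See, e.g., [19, Chapter 1])** *Let $X\in\mathscr{I}$ and $v\in F\setminus X$. If $v\notin\mathrm{cl}(X)$, then $X\cup\{v\}\in\mathscr{I}$. Otherwise $X\cup\{v\}$ contains a unique circuit $K=K(v,X)$, this circuit contains $v$, and the following hold.*

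(a) *For every $z\in K$, the set $(X\cup\{v\})\setminus\{z\}$ is independent and $z\in\mathrm{cl}(K\setminus\{z\})$.*

(b) *For every $Y\subseteq X$, we have $v\in\mathrm{cl}(Y)$ if and only if $K\setminus\{v\}\subseteq Y$.*

### 2.2 Problem formulation

An instance consists of:

- a finite set $V$ with a metric $d\colon V\times V\to\mathbb{Q}_+$, where distinct points may be at distance zero;
- non-empty sets $C\subseteq V$ of clients and $F\subseteq V$ of facilities;
- opening costs $f\colon F\to\mathbb{Q}_+$, demands $\omega\colon C\to\mathbb{Q}_+$, and thresholds $L\colon C\to\mathbb{Q}_+$;
- a matroid $\mathbf{M}=(F,\mathscr{I})$, given by a polynomial-time independence oracle.

Let $d(u,X):=\min_{v\in X}d(u,v)$, with $d(u,\emptyset):=\infty$. For non-empty $X\subseteq F$, define
$$\mathrm{cost}(X):=f(X)+\sum_{u\in C}\omega(u)d(u,X).$$
An independent set $X$ is *$\gamma$-feasible* if $d(u,X)\le\gamma L(u)$ for every $u\in C$. Let $\mathsf{Opt}$ be the minimum cost of a 1-feasible set, or $\infty$ if there is none. A *$(\gamma,\rho)$-bicriteria approximation algorithm* outputs either a $\gamma$-feasible set of cost at most $\rho\,\mathsf{Opt}$ or **null**. It may output **null** only if no 1-feasible set exists.

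If all thresholds equal one number $L$, this is the *distance-constrained matroid median problem*. The formulation in [15] is the case $C=F=V$. With arbitrary thresholds, it is the *priority matroid median problem* of [3].

The distance factor cannot be below 3, even for a common threshold and $C=F=V$. Indeed, the matroid center problem asks for an independent set $X\subseteq V$ minimizing $\max_{u\in V}d(u,X)$, and it is NP-hard to approximate within any constant less than 3. (This follows from [8, Theorem 4.1]; see [24, Section 1].) Running a $(\gamma,\rho)$-bicriteria algorithm with every pairwise distance as $L$ would approximate it within $\gamma$.

The algorithms of [3, 15] round a fractional solution. Ours is an ascending auction, and it uses several known ideas.

- Clients make offers to facilities as in the greedy algorithm of Jain, Mahdian, and Saberi [13], and the analysis is by dual fitting.
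- Offers go only to facilities within the threshold, as in the adaptation of [14] by Arutyunova et al. [2].
- Prices rise in small steps, as in auctions for assignment [4] and matroid intersection [10, 21].
- A new element replaces the cheapest element of its circuit, as in [5, 23].

The new ingredient is a way of enforcing the distance constraint inside the auction without increasing the cost factor (Lemmas 8 and 9).

## 3 Integer Programming Formulation and Preprocessing

We remove from $F$ every facility $v$ with $\{v\}\notin\mathscr{I}$. (It remains a client if it was one.) Define $k:=\mathrm{rk}(F)$ and
$$\mathsf{B}(u):=\{v\in F\mid d(u,v)\le L(u)\}\qquad(u\in C).$$
For $x\in\mathbb{R}_+^{C\times F}$ and $y\in\mathbb{R}_+^F$, define
$$\mathsf{w}(x):=\sum_{u\in C}\sum_{v\in F}\omega(u)d(u,v)x(u,v),\qquad \mathsf{f}(y):=\sum_{v\in F}f(v)y(v).$$
As in [3, 15], our problem is the integer version of the following linear program.
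$$\begin{array}{ll}
\text{Minimize} & \mathsf{w}(x)+\mathsf{f}(y)\\
\text{subject to} & \sum_{v\in F}x(u,v)=1\quad(u\in C)\\
& x(u,v)\le y(v)\quad(u\in C,\ v\in F)\\
& x(u,v)=0\quad(u\in C,\ v\in F\setminus\mathsf{B}(u))\\
& (x,y)\in\mathbb{R}_+^{C\times F}\times\mathbf{P_M}.
\end{array}\tag{1}$$
The ellipsoid method solves (1) in polynomial time (see [16, Section 2.2]). If (1) is infeasible, we output **null**. Otherwise, let $(x^*,y^*)$ be an optimal solution and $\Lambda$ its value. Then $\Lambda\le\mathsf{Opt}$, $k\ge1$, and every $\mathsf{B}(u)$ is non-empty. The rest of the algorithm uses only the number $\Lambda$.

Next we choose a set $N\subseteq C$, a function $h\colon C\to\mathbb{Q}_+$, and numbers $\tau,\gamma,\kappa$ in one of two ways.

**Setting A (a common threshold $L$).** Let $N:=C$, $h(u):=3L$ for all $u\in C$, $\tau:=3$, $\gamma:=3$, and $\kappa:=1$.

**Setting B (arbitrary thresholds).** Fix a rational $\delta>0$. Following Plesník [20], start with $N=\emptyset$ and scan the clients in non-decreasing order of threshold. Add $u$ to $N$ if $\mathsf{B}(u)$ is disjoint from $\mathsf{B}(s)$ for every $s$ already in $N$. Then let
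$$h(u):=\min\{\delta L(s)+d(u,v)\mid s\in N,\ v\in\mathsf{B}(s)\},$$
$\tau:=1+\delta$, $\gamma:=3+\delta$, and $\kappa:=1+2/\delta$.

In both settings,
$$h(u)\le h(u')+d(u,u')\qquad(u,u'\in C).\tag{2}$$
Define the truncated cost
$$\overline{\mathrm{cost}}(X):=f(X)+\sum_{u\in C}\omega(u)\min\{h(u),d(u,X)\}.$$

**Lemma 2** *Let $X$ be an independent set with $d(s,X)\le\tau L(s)$ for every $s\in N$. Then $X$ is $\gamma$-feasible and $\mathrm{cost}(X)\le\kappa\,\overline{\mathrm{cost}}(X)$.*

*Proof* In Setting A, every client $u$ has $d(u,X)\le3L=h(u)$, which gives both claims.

In Setting B, let $u\in C$. By the construction of $N$, some $s\in N$ satisfies $L(s)\le L(u)$ and $\mathsf{B}(s)\cap\mathsf{B}(u)\ne\emptyset$. Hence
$$d(u,X)\le L(u)+L(s)+(1+\delta)L(s)\le(3+\delta)L(u).$$
Now let $s'\in N$ and $v\in\mathsf{B}(s')$ attain $h(u)$. Since $\delta L(s')\le h(u)$,
$$d(u,X)\le d(u,v)+L(s')+(1+\delta)L(s')=h(u)+2L(s')\le\kappa h(u).$$
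As $\kappa\ge1$, the cost bound follows. □

Finally, fix a rational $\varepsilon>0$. Let $\mu$ be the least positive number among the values $f(v)$ and $\omega(u)d(u,v)$, or 1 if there is none. The price increment is
$$\eta:=\begin{cases}\varepsilon\Lambda/(\kappa k)&\text{if }\Lambda>0,\\ \mu/(2\kappa k)&\text{if }\Lambda=0.\end{cases}$$

## 4 Algorithm

We construct a set $X$ that satisfies the hypothesis of Lemma 2 and has $\overline{\mathrm{cost}}(X)\le3\Lambda+k\eta$.

The idea is as follows. Each facility has an asking price, which includes the price of the place it would occupy in the matroid. A facility is opened when the clients' offers meet this price, and it may evict another facility. If no price is met but some client in $N$ is still too far from $X$, that client acts as a *sponsor*: it pays the missing amount for a facility within its threshold.

The danger is that the analysis charges one facility twice, once for a sponsor and once for the ordinary payments of nearby clients. In Setting A this is avoided because a sponsor is farther than $3L$ from $X$. At that moment, no client whose ball meets the sponsor's ball is paying for any open facility.

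### 4.1 Construction of the prices

The algorithm maintains an independent set $X$ and a label $q(v)>0$ for each $v\in X$. These determine
$$\pi(v):=\begin{cases}q(v)&\text{if }v\in X,\\ \min\{q(z)\mid z\in K(v,X)\setminus\{v\}\}&\text{if }v\in\mathrm{cl}(X)\setminus X,\\ 0&\text{if }v\in F\setminus\mathrm{cl}(X).\end{cases}$$
For $\theta>0$, let $X^\theta:=\{v\in X\mid q(v)\ge\theta\}$. The independence of $X$ and Lemma 1(b) give
$$\{v\in F\mid\pi(v)\ge\theta\}=\mathrm{cl}(X^\theta).\tag{3}$$

To *insert* a facility $v\notin X$, we add it to $X$ with the label $\pi(v)+\eta$. If this creates a circuit $K$, we remove a facility $z\in K\setminus\{v\}$ with $q(z)=\pi(v)$. Here $\pi$ is evaluated before the insertion. By Lemma 1, the new set is independent.

**Lemma 3** *An insertion increases $q(X)$ by exactly $\eta$ and decreases no value of $\pi$.*

*Proof* If nothing is removed, then $\pi(v)=0$. Otherwise the removed label is $\pi(v)$. This proves the first claim.

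Let $Y$ be the new labeled set and fix $\theta>0$. By (3), it suffices to show $X^\theta\subseteq\mathrm{cl}(Y^\theta)$. This is clear unless a facility $z\in X^\theta$ is removed. In that case $\pi(v)=q(z)\ge\theta$, so every element of $K$, including $v$, has a label of at least $\theta$. Thus $K\setminus\{z\}\subseteq Y^\theta$, and $z\in\mathrm{cl}(Y^\theta)$ by Lemma 1(a). □

**Lemma 4** *For every $y\in\mathbf{P_M}$, we have $\sum_{v\in F}\pi(v)y(v)\le q(X)$.*

*Proof* By (3),
$$\sum_{v\in F}\pi(v)y(v)=\int_0^\infty y(\mathrm{cl}(X^\theta))\,d\theta\le\int_0^\infty|X^\theta|\,d\theta=q(X).\qquad\square$$

### 4.2 Construction of $X$

Let $H:=\max_{u\in C}h(u)$. Given the current $X$ and $q$, define for $u\in C$, $v\in F$, and $t\in[0,H]$
$$\begin{aligned}
p(v)&:=f(v)+\pi(v)+\eta,\\
a(u,t)&:=\min\{t,\ h(u),\ d(u,X)\},\\
g(v,t)&:=\sum_{u\in C\colon v\in\mathsf{B}(u)}\omega(u)\,[a(u,t)-d(u,v)]_+ .
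\end{aligned}$$
We regard $p(v)$ as the asking price of $v$, and $g(v,t)$ as the total offer to $v$ at level $t$. The function $g(v,\cdot)$ is continuous and non-decreasing, and $g(v,0)=0<p(v)$.

**Algorithm 1.** Start with $X:=\emptyset$. In each iteration, execute the first step that applies.

**Step 1 (ordinary iteration).** Suppose that $g(v,H)\ge p(v)$ for some $v\in F$. Let $t$ be the least level at which some facility $v$ satisfies $g(v,t)\ge p(v)$. Set $b:=0$ and insert such a facility.

**Step 2 (sponsored iteration).** Suppose that $d(s,X)>\tau L(s)$ for some $s\in N$. Choose one such $s$ as the sponsor, and let $v$ minimize $p(v)-g(v,H)$ over $\mathsf{B}(s)$. Set $t:=H$ and $b:=p(v)-g(v,H)$, and insert $v$.

**Step 3 (final iteration).** Set $t:=H$ and $b:=0$. Output $X$ and halt.

We write $X_i,q_i,\pi_i,p_i$ for the values at the beginning of iteration $i$, and $t_i,b_i,v_i,s_i$ for the choices made in it, when they exist. Let $a_i(u):=a(u,t_i)$ and $g_i(v):=g(v,t_i)$, both evaluated with $X_i$. By (2) and the triangle inequality,
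$$a_i(u)\le a_i(u')+d(u,u')\qquad(u,u'\in C).\tag{4}$$

**Lemma 5** *The following hold for every iteration $i$.*

(a) *If $i$ is not final, then $v_i\notin X_i$ and $g_i(v_i)+b_i=p_i(v_i)$.*

(b) *$g_i(v)\le p_i(v)$ for every $v\in F$.*

(c) *If $i$ is sponsored, then $g_i(v)+b_i\le p_i(v)$ for every $v\in\mathsf{B}(s_i)$.*

*Proof* A facility in $X_i$ receives the offer zero, so Step 1 does not select it. In Step 2, $\tau\ge1$ implies $\mathsf{B}(s_i)\cap X_i=\emptyset$. Hence $v_i\notin X_i$.

In an ordinary iteration, the equality in (a) and the inequality (b) follow from continuity and the minimality of $t_i$. In any other iteration, (b) holds because Step 1 does not apply. In a sponsored iteration, the equality in (a) and the inequality (c) follow from the choice of $v_i$ and $b_i$. □

### 4.3 Construction of $\alpha$ and $\beta$

Fix an arbitrary iteration $r$. We do not assume that it is final, because the same analysis will also prove termination.

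Let $R$ consist of $r$ and, for each $v\in X_r$, the last iteration before $r$ in which $v$ was inserted. A facility inserted in an iteration of $R\setminus\{r\}$ stays in $X$, with the same label, until iteration $r$ begins. In particular,
$$v_i\in X_j\quad\text{and}\quad a_j(u)\le d(u,v_i)\qquad(i,j\in R,\ i<j,\ u\in C).\tag{5}$$

For $i\in R$ and $u\in C$, define the interval
$$J_i(u):=\begin{cases}[0,a_i(u))&\text{if $i$ is final},\\ [d(u,v_i),a_i(u))&\text{if $i$ is not final and }v_i\in\mathsf{B}(u),\\ \emptyset&\text{otherwise.}\end{cases}$$
Thus $\omega(u)|J_i(u)|$ is the payment of $u$ for $v_i$ or, if $i$ is final, the truncated connection cost of $u$. Define
$$\alpha(u):=\sum_{i\in R}|J_i(u)|,\qquad \beta(u):=\sum_{\substack{i\in R\text{ sponsored}\\ s_i=u}}b_i,\qquad T:=\sum_{u\in C}\bigl(\omega(u)\alpha(u)+\beta(u)\bigr).$$

**Lemma 6** *If $r$ is final, then $T=q_r(X_r)+\overline{\mathrm{cost}}(X_r)$. Otherwise $T=q_r(X_r)+f(X_r)+p_r(v_r)$.*

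*Proof* By Lemma 5(a), each non-final $i\in R$ contributes $g_i(v_i)+b_i=p_i(v_i)$ to $T$. For $i<r$, this equals $f(v_i)+q_r(v_i)$, and these terms sum to $f(X_r)+q_r(X_r)$. A final iteration contributes $\sum_{u\in C}\omega(u)\min\{h(u),d(u,X_r)\}$. □

**Lemma 7** *For every $u\in C$,*
$$\alpha(u)\le\max\{a_i(u)\mid i\in R,\ J_i(u)\ne\emptyset\},$$
*where the maximum of the empty set is zero.*

*Proof* By (5), $J_j(u)$ lies to the left of $J_i(u)$ whenever $i<j$. Hence the intervals are pairwise disjoint. All of them lie between zero and the stated maximum. □

The next two lemmas control the sponsored iterations.

**Lemma 8** *If $i<j$ are sponsored iterations in $R$, then $\mathsf{B}(s_i)\cap\mathsf{B}(s_j)=\emptyset$.*

*Proof* Suppose that the two balls meet. In Setting A, this gives $d(s_j,v_i)\le d(s_j,s_i)+L\le3L$. In Setting B, the balls of distinct members of $N$ are disjoint, so $s_i=s_j$ and $d(s_j,v_i)\le L(s_j)$. In both cases, (5) gives $d(s_j,X_j)\le\tau L(s_j)$. This contradicts the choice of $s_j$. □

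**Lemma 9** *Let $i\in R$ be sponsored, let $u\in C$, and let $v\in\mathsf{B}(s_i)\cap\mathsf{B}(u)$. Then*
$$\alpha(u)\le a_i(u)+2d(u,v).$$

*Proof* Since $t_i=H$, we have $a_i(u)=\min\{h(u),d(u,X_i)\}$. The choice of $s_i$ gives
$$d(u,X_i)\ge d(s_i,X_i)-d(s_i,v)-d(u,v)>(\tau-1)L(s_i)-d(u,v).\tag{6}$$

Consider Setting A. Then (6) reads $d(u,X_i)>2L-d(u,v)$, and the right-hand side is at least $L$. Hence
$$\mathsf{B}(u)\cap X_i=\emptyset\qquad\text{and}\qquad a_i(u)\ge2L-d(u,v).$$
Let $j\in R$. If $j<i$, then $v_j\in X_i$ by (5), so $v_j\notin\mathsf{B}(u)$ and $J_j(u)=\emptyset$. If $j>i$, then (5) and $v,v_i\in\mathsf{B}(s_i)$ give
$$a_j(u)\le d(u,v_i)\le d(u,v)+2L\le a_i(u)+2d(u,v).$$
The bound $a_j(u)\le a_i(u)+2d(u,v)$ is trivial for $j=i$. Lemma 7 now proves the claim.

Consider Setting B. Since $s_i\in N$ and $v\in\mathsf{B}(s_i)$, we have $h(u)\le\delta L(s_i)+d(u,v)$. By (6),
$$d(u,X_i)>\delta L(s_i)-d(u,v)\ge h(u)-2d(u,v).$$
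Thus $a_i(u)\ge h(u)-2d(u,v)$. Since $\alpha(u)\le h(u)$ by Lemma 7, the claim follows. □

### 4.4 Cost and running time

We keep $r$, $R$, $\alpha$, and $\beta$ as in Section 4.3.

**Lemma 10** *For every $v\in F$ and every $A\subseteq\{u\in C\mid v\in\mathsf{B}(u)\}$,*
$$\sum_{u\in A}\bigl(\omega(u)\alpha(u)+\beta(u)\bigr)\le p_r(v)+3\sum_{u\in A}\omega(u)d(u,v).$$

*Proof* Let $W:=\omega(A)$ and $D:=\sum_{u\in A}\omega(u)d(u,v)$. For every $i\in R$, the definition of $g_i$ and Lemma 3 give
$$\sum_{u\in A}\omega(u)a_i(u)\le g_i(v)+D\qquad\text{and}\qquad p_i(v)\le p_r(v).\tag{7}$$

First suppose that $s_i\in A$ for some sponsored $i\in R$. Then $v\in\mathsf{B}(s_i)$. By Lemma 8, this iteration $i$ is unique, so $\beta(A)=b_i$. Lemma 9, (7), and Lemma 5(c) give
$$\begin{aligned}
\sum_{u\in A}\omega(u)\alpha(u)+b_i&\le\sum_{u\in A}\omega(u)a_i(u)+2D+b_i\\
&\le g_i(v)+b_i+3D\le p_r(v)+3D.
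\end{aligned}$$

Now suppose that there is no such iteration. Then $\beta(A)=0$, and we may assume $W>0$. Fix $u\in A$. By Lemma 7, some $i\in R$ satisfies $\alpha(u)\le a_i(u)$. By (4), every $u'\in A$ satisfies
$$\alpha(u)\le a_i(u')+d(u',v)+d(u,v).$$
Multiply by $\omega(u')$ and sum over $u'\in A$. Then (7) and Lemma 5(b) give
$$W\alpha(u)\le p_r(v)+2D+Wd(u,v).$$
This holds for every $u\in A$. Multiplying by $\omega(u)/W$ and summing over $u\in A$ proves the lemma. □

**Lemma 11** $T\le q_r(X_r)+3\Lambda+k\eta$.

*Proof* Let $e(u,v):=\omega(u)\alpha(u)+\beta(u)-3\omega(u)d(u,v)$. For $v\in F$, let $A_v$ be the set of clients $u$ with $v\in\mathsf{B}(u)$ and $e(u,v)>0$. The constraints of (1) and Lemma 10 give
$$T-3\mathsf{w}(x^*)=\sum_{v\in F}\sum_{u\in C}x^*(u,v)e(u,v)\le\sum_{v\in F}y^*(v)\sum_{u\in A_v}e(u,v)\le\sum_{v\in F}y^*(v)p_r(v).$$
By Lemma 4 and $y^*(F)\le k$, the last sum is at most $\mathsf{f}(y^*)+q_r(X_r)+k\eta$. Finally, $\mathsf{f}(y^*)+3\mathsf{w}(x^*)\le3\Lambda$. □

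**Lemma 12** *Algorithm 1 halts after at most $(3\kappa/\varepsilon+1)k^2$ insertions, and each iteration takes polynomial time.*

*Proof* For every non-final iteration $r$, Lemmas 6 and 11 give
$$\pi_r(v_r)+\eta\le p_r(v_r)\le3\Lambda+k\eta.$$
Hence no label ever exceeds $3\Lambda+k\eta$. After $m$ insertions, Lemma 3 and $|X|\le k$ give
$$m\eta=q(X)\le k(3\Lambda+k\eta).$$
Both cases of the definition of $\eta$ satisfy $\Lambda/\eta\le\kappa k/\varepsilon$. The bound on $m$ follows.

The prices can be computed with $O(k|F|)$ oracle calls. Each function $g(v,\cdot)$ is piecewise linear, with breakpoints among the numbers $d(u,v)$ and $\min\{h(u),d(u,X)\}$ for $u\in C$. So the level in Step 1 is found by sorting these numbers and solving linear equations. Only $X$ and $q$ are carried from one iteration to the next, and each label is a multiple of $\eta$ that is at most $3\Lambda+k\eta$. Thus all numbers have polynomial encoding length. □

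**Lemma 13** *The output $X$ is $\gamma$-feasible and satisfies $\mathrm{cost}(X)\le(3\kappa+\varepsilon)\Lambda$.*

*Proof* Step 2 does not apply in the final iteration, so $X$ satisfies the hypothesis of Lemma 2. In particular, $X$ is $\gamma$-feasible. Lemmas 6 and 11, applied to the final iteration, give $\overline{\mathrm{cost}}(X)\le3\Lambda+k\eta$. By Lemma 2,
$$\mathrm{cost}(X)\le3\kappa\Lambda+\kappa k\eta.$$
If $\Lambda>0$, the right-hand side equals $(3\kappa+\varepsilon)\Lambda$. If $\Lambda=0$, it equals $\mu/2$. Since a positive cost is at least $\mu$, we then have $\mathrm{cost}(X)=0$. □

**Theorem 1** *For every rational $\varepsilon>0$, the distance-constrained matroid median problem (with a common threshold) has a deterministic $(3,3+\varepsilon)$-bicriteria approximation algorithm whose running time is polynomial in the input size and $1/\varepsilon$. Whenever (1) is feasible, the cost guarantee holds relative to the optimal value of (1).*

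*Proof* Apply Lemmas 12 and 13 in Setting A, where $\gamma=3$ and $\kappa=1$, and recall that $\Lambda\le\mathsf{Opt}$. □

**Theorem 2** *For all rational $\delta,\varepsilon>0$, the priority matroid median problem has a deterministic $(3+\delta,\,3+6/\delta+\varepsilon)$-bicriteria approximation algorithm whose running time is polynomial in the input size, $1/\delta$, and $1/\varepsilon$.*

*Proof* Apply Lemmas 12 and 13 in Setting B, where $\gamma=3+\delta$ and $\kappa=1+2/\delta$. □

## 5 Conclusion

For a common threshold, the optimal distance factor 3 can be attained together with the cost factor $3+\varepsilon$. This improves both factors of [15] and [3], and it proves the conjecture of Bajpai and Chekuri in that case.

Two questions remain open. The first is whether the cost factor can be brought below 3 while the distance factor stays at 3. The second is the conjecture for client-dependent thresholds. Theorem 2 comes arbitrarily close to the distance factor 3, but its cost factor grows as $\delta$ tends to zero.
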